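# SELF-CONSISTENCY OF BI-CROSS-VALIDATION FROM ONE DIMENSION COUNT

Claude

*Autonomous unpublished manuscript*

This article gives a short proof of the self-consistency property of bi-cross-validation, due to Owen and Perry (2009). The property says that a held-out block of a matrix is predicted without error when the matrix, the retained block and the fitted model all have the same rank. We write down a subspace of the column space on which the prediction rule visibly holds, and observe that it has full dimension. The proof takes one matrix–vector product and one comparison of dimensions. It involves no factorization, row space or rank formula, and it applies to every generalized inverse of the retained block.

**1. Introduction.** One way to choose the rank of an approximation to a data matrix $X\in\mathbb R^{m\times n}$ is to hide part of $X$ and see how well each rank predicts it. In bi-cross-validation (BCV) the hidden part is a block. After permuting rows and columns, write

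$$
X=\begin{pmatrix}A&B\\ C&D\end{pmatrix},\tag{1.1}
$$

where $A\in\mathbb R^{r\times s}$ is held out and $D\in\mathbb R^{(m-r)\times(n-s)}$ is retained. The rank $k$ prediction of $A$ is $B(\widehat D^{(k)})^+C$. Here $\widehat D^{(k)}$ is the singular value decomposition (SVD) of $D$ truncated to $k$ terms, and $^+$ denotes the Moore–Penrose inverse. Gabriel (2002) proposed this rule for $r=s=1$, and Owen and Perry (2009) developed it for general blocks.

The rule is justified by the self-consistency lemma, Lemma 1 of Owen and Perry (2009): if $X$ and $D$ both have rank $k$, then the prediction equals $A$. This is the main theoretical result of their paper, whose three numbered theorems are credited there to MacDuffee and to Onatski. The lemma is what allows the prediction error to be read as a residual from a rank $k$ model.

Our aim is to prove the lemma, under exactly these hypotheses, with as little as possible. The idea is to regard $A=BD^+C$ as a statement about single columns: the top of a column is $BD^+$ times its bottom. It is easy to produce a $k$-dimensional family of such vectors in the column space of $X$, and that space has room for nothing more.

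Section 2 fixes notation and Section 3 gives the proof. Section 4 describes what survives when the ranks differ. Section 5 treats outer product models such as the nonnegative matrix factorization (NMF). Section 6 compares the proof with earlier ones.

1.1. *Related proofs.* Owen and Perry partition the SVD of $X$, obtain from it a full rank factorization of $D$, and compute $D^+$ by MacDuffee's reverse order law. They then multiply out $BD^+C$. The case $k=0$ is handled separately.

Shorter proofs are known in linear algebra, where the identity is one block of the exact skeleton, or CUR, decomposition. For invertible $D$ it appears in Penrose (1956), and it underlies Goreinov, Tyrtyshnikov and Zamarashkin (1997). Hamm and Huang (2020) give a history. Hamm (2022) proves it for all generalized inverses, over any field, from a rank formula of Marsaglia and Styan (1974).

The shortest earlier argument known to us is folklore. The block column and the block row through $D$ have ranks between those of $D$ and $X$, so both have rank $k$. Hence the first spans the columns of $X$ and the second spans its rows. There are then matrices $P$ and $Q$ with

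$$
\begin{pmatrix}A\\ C\end{pmatrix}=\begin{pmatrix}B\\ D\end{pmatrix}Q
\qquad\text{and}\qquad
(A\ \ B)=P\,(C\ \ D),
$$

and so $A=PC=PDQ=PDD^+DQ=BD^+C$. The proofs in Aldroubi et al. (2019, Theorem 1) and Hamm and Huang (2020, Theorem 4.1) rest on the same two spanning statements.

The work closest to ours is the rank reduction method of Wedderburn (1934), in the Moore–Penrose form given by Kędzierski (2024, Theorem 5.1 and Lemma 6.1). In the present setting, Kędzierski shows that the error of the CUR approximation annihilates the range of $\binom{0}{D^+}$. He checks that this range has dimension $k$ and meets the null space of $X$ trivially, and then counts null vectors. A variant shows that $\binom{B}{D}D^+(0\ \ I)$ is an oblique projection of rank $k$ into the column space of $X$; see Karpowicz (2021) and Kędzierski (2024, Lemma 5.6). That variant is essentially Bjerhammar's rank criterion for reflexive generalized inverses [Ben-Israel and Greville (2003), Chapter 1].

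With $D^+$ as the generalized inverse, the subspace we use is the image under $X$ of Kędzierski's, and it is also the range of that projection. The subspace is therefore not new, and neither are the statements below. Our contribution is to write the subspace as a graph, so that its dimension and the desired identity can both be read from one formula.

**2. Matrix background.** We write $\operatorname{col}(Z)$ for the column space of a matrix $Z$. Its dimension is the rank of $Z$. A subspace of a finite-dimensional space that has the same dimension as that space is the whole space.

A *generalized inverse* of $D$ is any matrix $G$ with $DGD=D$. The Moore–Penrose inverse is one, by the first of its defining equations. Writing $y=Dz$, we see that

$$
DGy=y\qquad\text{for all }y\in\operatorname{col}(D).\tag{2.1}
$$

If $D$ has rank $k$, then truncating its SVD to $k$ terms discards nothing, so $\widehat D^{(k)}=D$.

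**3. Self-consistency.**

THEOREM 1. *Let $X$ be partitioned as in (1.1), and suppose that $X$ and $D$ both have rank $k\ge0$. Then $A=BGC$ for every generalized inverse $G$ of $D$. In particular,*

$$
A=BD^+C=B(\widehat D^{(k)})^+C.
$$

PROOF. For $y\in\operatorname{col}(D)$, equation (2.1) gives

$$
X\begin{pmatrix}0\\ Gy\end{pmatrix}=\begin{pmatrix}BGy\\ y\end{pmatrix}.\tag{3.1}
$$

As their bottoms show, these vectors form a $k$-dimensional subspace of $\operatorname{col}(X)$, so they make up all of $\operatorname{col}(X)$. Thus the top of each column of $X$ is $BG$ times its bottom, and the first $s$ columns give $A=BGC$. □

The proof also yields the full CUR identity. The last $n-s$ columns of $X$ give $B=BGD$. The bottom of every column lies in $\operatorname{col}(D)$, so $C=DGC$ by (2.1). Together with $DGD=D$, these equations say that

$$
X=\begin{pmatrix}B\\ D\end{pmatrix}G\,(C\ \ D).
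$$

Owen and Perry also consider residuals in which $A$, $B$ or $C$ is replaced by its rank $k$ truncation. Under the hypotheses of Theorem 1 every block has rank at most $k$. Truncation therefore changes nothing, and those residuals vanish too.

**4. When the ranks differ.** The condition on $D$ cannot simply be dropped. For the spike matrix of Owen and Perry, which has a single 1 in the held-out block and zeros elsewhere, $X$ has rank 1 and every prediction is zero.

In general the vectors (3.1) fill only part of $\operatorname{col}(X)$, and the remaining dimensions limit the rank of the residual. The resulting bound is a case of Wedderburn's rank reduction.

PROPOSITION 1. *Let $X$ be any matrix partitioned as in (1.1), and let $0\le k\le\operatorname{rank}(D)$. Then*

$$
\operatorname{rank}\bigl(A-B(\widehat D^{(k)})^+C\bigr)\le\operatorname{rank}(X)-k.
$$

PROOF. Let $D=\sum_i\sigma_iu_iv_i'$ be the SVD that defines $\widehat D^{(k)}$, and put $G=(\widehat D^{(k)})^+=\sum_{i\le k}\sigma_i^{-1}v_iu_i'$. Then $DGy=y$ for $y$ in the span of $u_1,\dots,u_k$, so (3.1) holds for those $y$. The linear map $\binom{x}{y}\mapsto x-BGy$ therefore vanishes on a $k$-dimensional subspace of $\operatorname{col}(X)$. The image of $\operatorname{col}(X)$ under this map has dimension at most $\operatorname{rank}(X)-k$, and it contains the columns of $A-BGC$. □

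The spike matrix attains this bound with $k=0$.

**5. The NMF and other outer product models.** When $D$ is fitted by a product $WH$, the "simple" residual of Owen and Perry is $A-(BH^+)(W^+C)$. They use MacDuffee's theorem a second time to show that it vanishes for an exact fit. Since Theorem 1 accepts any generalized inverse, that step can be avoided as well.

COROLLARY 1. *Suppose that $X$ and $D$ both have rank $k\ge1$, and that $D=WH$, where $W$ has $k$ columns and $H$ has $k$ rows. Then $A=(BH^+)(W^+C)$.*

PROOF. Both factors have rank $k$, because their product does. We may therefore cancel $W$ on the left of $WW^+W=W$ and $H$ on the right of $HH^+H=H$, obtaining $W^+W=HH^+=I_k$. With $G=H^+W^+$ we get $DGD=W(HH^+)(W^+W)H=D$, and Theorem 1 applies. □

Constraints on the entries of $W$ and $H$, such as nonnegativity, play no role here. The corollary makes no claim about the "conforming" residual, which is defined by constrained least squares.

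**6. Discussion.** The proof of Theorem 1 dispenses with the SVD of $X$, the reverse order law and the case distinction of the original.

The folklore proof in Section 1.1 is already brief, so the saving over it is smaller, but it can be stated exactly. That proof determines the ranks of two intermediate matrices and makes two spanning arguments, one for columns and one for rows. It then introduces two coefficient matrices and eliminates them. Ours makes one spanning argument, with no intermediate or coefficient matrices. It never mentions rows, so it does not need the equality of row rank and column rank.

The rank reduction and projection proofs also turn on a single count. Before making it, however, they must establish a rank and verify either a trivial intersection or idempotence. In (3.1) the parameter $y$ is itself the bottom of the vector, so these verifications disappear.

Some appeal to finite dimension has to remain. Take $X$ to be the identity on $\mathbb R\oplus V$ with $V$ infinite-dimensional, and $D$ the identity on $V$. Then $X$ and $D$ have ranges of equal dimension, yet $A=1$ and $BGC=0$. The proof of Theorem 1 makes that appeal once, and otherwise uses only the equation $DGD=D$.
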